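# Separation of Time-Varying Dynamical Networks by Their Synchronization and the Limits of Spectral Criteria

Claude

*Autonomous unpublished manuscript*

*Abstract:* **Lü and Chen describe local exponential synchronization of a dynamical network through the spectral data of its coupling configuration matrix. We show that no such reduction of information is possible, for general smooth nodes, once either "local" or "exponential" is dropped. We consider bounded, uniformly connected networks with nonnegative weights. Two periodic networks synchronize globally for the same smooth node systems if and only if they differ by a relabeling and a time shift. The same holds for local asymptotic stability. These statements follow from separation theorems for compact shift-invariant families of time-varying networks, in which the node dimension depends on the families. For time-invariant graphs of bounded degree, every node dimension $n\ge2$ and every nonzero inner-coupling matrix suffice: a class of such graphs is exactly the class on which some smooth node synchronizes globally if and only if it is closed under quotients.**

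## I. INTRODUCTION

A dynamical network consists of copies of one dynamical system that interact along the links of a graph. A basic task in the study of such networks is to find which features of the graph decide whether the copies synchronize.

For local exponential stability of a fixed network, the answer is the set of eigenvalues of the coupling matrix [2]. Lü and Chen [1] introduced a model with time-varying couplings. Under a condition on the eigenvectors, they reduced its variational equation to decoupled systems of the size of one node. Related reductions were later developed for commuting and noncommuting topologies [3,4]. Eigenvalues also give sufficient conditions for global synchronization of particular kinds of nodes [5,6].

There is evidence that eigenvalues do not determine the nonlinear behavior. Networks with the same spectrum show different transients in experiments [7] and different basins in simulations [8]. Closest to our question, Sokolov and Ermentrout [9] exhibited two cospectral cubic graphs such that the Kuramoto model has a stable asynchronous state on one, while a numerical search finds none on the other. These examples leave open whether the spectrum, supplemented by other partial information, could give an exact criterion.

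One general relation between different networks is known. The solutions of a quotient network lift to the original network [10,11], so synchronization passes from a network to its quotients. In this paper we prove that, for connected networks with nonnegative weights, this is the only relation in each of the following settings.

- For time-invariant graphs of bounded degree, every quotient-closed class is the globally synchronizing class of a single smooth node, which may be planar (Theorem 1).
- Take two compact shift-invariant families of uniformly connected time-varying networks, with no member of the second a quotient of a member of the first. Then one smooth node, of sufficiently large dimension and with identity inner coupling, synchronizes globally on the first family. On the second it fails for all but an arbitrarily small fraction of the initial states in the unit cube (Theorem 2).
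- With a $0$–$1$ diagonal inner coupling, a similar separation occurs in arbitrarily small neighborhoods of a nonhyperbolic synchronous equilibrium (Theorem 3).

To our knowledge these converses are new, although several ingredients have precedents. Smale [12] showed that diffusion can destroy the global stability of identical cells. Coverings are the classical obstruction to recognizing a network of anonymous processors [13], and random initial labels are known to strengthen message-passing algorithms [14]. The use of linear filters and polynomials to separate input histories follows Boyd and Chua [15]. Joly [16] studied the related problem of observing a given network from one cell.

Section II describes the model and proves the preliminary lemmas. Section III contains the three theorems and an explicit example, and Section IV concludes.

## II. THE TIME-VARYING NETWORK MODEL

This section fixes the class of networks and builds a cascade of filters by which a node can recognize the network that contains it.

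### A. The Model and Its Quotients

We consider the model of [1] with a constant inner-coupling matrix $A\in\mathbf R^{n\times n}$:
$$
\dot x_i=f(x_i)+\sum_{j=1}^N c_{ij}(t)\,A\,x_j,\qquad i=1,\dots,N. \tag{1}
$$
Here $f:\mathbf R^n\to\mathbf R^n$ is smooth, meaning $C^\infty$. The matrix $C(t)=(c_{ij}(t))$ is measurable in $t\in\mathbf R$, with nonnegative off-diagonal entries and zero row sums. We call $C$ a *network*. The isolated node is the network with $N=1$.

Let $\Psi_C(t,s)$ be the transition matrix of $\dot z=C(t)z$. It is row stochastic for $t\ge s$. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\cdot\|$ for the maximum norm.

**Definition 1:** A network is *admissible*, with constants $M,T>0$ and $\delta\in(0,1)$, if $|c_{ij}(t)|\le M$ and all entries of $\Psi_C(t+T,t)$ are at least $\delta$ for every $t$.

This is a uniform connectivity condition that allows directed and switching links. It holds for every bounded periodic network with irreducible mean, since entrywise
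$$\Psi_C(t+p,t)\ge e^{-Mp}\Big(I+\int_t^{t+p}(C(s)+MI)\,ds\Big).$$

**Definition 2:** A solution of (1) *synchronizes* if it exists for all later times and $x_i(t)-x_j(t)\to0$ for all $i,j$. A network *synchronizes globally* if every solution, from every initial time, synchronizes.

The definition in [1] also requires convergence to a solution of the isolated node. Theorems 1–3 hold under either definition, since their positive conclusions give convergence to an equilibrium of $f$.

**Definition 3:** A network $D$ with $m$ nodes is a *quotient* of $C$ if there is a surjection $\pi:\{1,\dots,N\}\to\{1,\dots,m\}$ such that
$$
\sum_{j:\,\pi(j)=l}c_{ij}(t)=d_{\pi(i)\,l}(t)\quad\text{for all } i,l \text{ and almost all } t. \tag{2}
$$
Equivalently, $C(t)\Pi=\Pi D(t)$, where $\Pi_{il}=1$ if $\pi(i)=l$ and $\Pi_{il}=0$ otherwise.

**Definition 4:** A *compact family* is a nonempty set of admissible networks with common constants and a bounded number of nodes that is invariant under time shifts and closed under weak-$*$ convergence in $L^\infty(\mathbf R)$.

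Such a family is sequentially compact. Every admissible network lies in one, namely the closure of its shifts. For a periodic network, the shifts alone form a compact family.

### B. Mathematical Preliminaries

We begin with three standard facts. Put $\operatorname{osc}z=\max_{i,j}|z_i-z_j|$.

**Lemma 1:**

(i) If $D$ is a quotient of $C$ and $(x_k)$ solves (1) on $D$, then $(x_{\pi(i)})$ solves (1) on $C$. Hence global synchronization, and asymptotic stability of a synchronous equilibrium, pass from $C$ to $D$.

(ii) If $C$ is admissible, all entries of $\Psi_C(t,s)$ are at least $\delta$ when $t-s\ge T$. Moreover,
$$\operatorname{osc}(\Psi_C(t,s)z)\le K_0e^{-\gamma_0(t-s)}\operatorname{osc}z\qquad(t\ge s),$$
where $K_0,\gamma_0>0$ depend only on $T$ and $\delta$.

(iii) If uniformly bounded networks $C_r$ converge weak-$*$ to $C$, then $\Psi_{C_r}(t,s)\to\Psi_C(t,s)$ for all $t\ge s$.

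**Proof.** Part (i) follows by substituting (2) into (1). For (ii), the rows of $\Psi_C(t,s)$ are convex combinations of those of $\Psi_C(s+T,s)$, and a stochastic matrix with entries at least $\delta$ contracts $\operatorname{osc}$ by a factor $1-\delta$. For (iii), the functions $\Psi_{C_r}(\cdot,s)$ are uniformly Lipschitz, and every locally uniform limit solves the integral equation of $\Psi_C(\cdot,s)$. ∎

Now take variables $y^0,y^1,y^2,\dots$. List all nonconstant monomials in these variables as $P_1,P_2,\dots$, with repetitions allowed, so that $P_a$ involves only $y^0,\dots,y^{a-1}$. Give $y^0$ the weight $\ell_0=1$, and give $y^a$ the weight $\ell_a$ equal to the weighted degree of $P_a$.

On a network $C$, consider the cascade
$$
\dot y^a=-y^a+P_a(y^0,\dots,y^{a-1})+C(t)\,y^a,\qquad a\ge1, \tag{3}
$$
where $y^a\in\mathbf R^N$ and $P_a$ is evaluated node by node. For a constant input $w\in\mathbf R^N$, its bounded solution on $\mathbf R$ is
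$$
Y^0(t)=w,\qquad Y^a(t)=\int_{-\infty}^te^{-(t-s)}\,\Psi_C(t,s)\,P_a(Y(s))\,ds. \tag{4}
$$
We regard $w_i$ as a label carried by node $i$. Write $Y_i(t;C,w)$ for the sequence $(Y_i^a(t))_{a\ge0}$, and $Y_i^{[q]}(t;C,w)$ for its entries $0,\dots,q$.

Induction on $a$ gives
$$
\|Y^a\|\le\|w\|^{\ell_a},\qquad Y^a(t;C,\lambda w)=\lambda^{\ell_a}Y^a(t;C,w),\qquad Y(t;C,w)=Y(0;C(\cdot+t),w). \tag{5}
$$
By Lemma 1(iii) and dominated convergence, each $Y^a(t;C,w)$ is continuous in $(C,w)$ when $C$ ranges over a compact family.

**Lemma 2:** For every $q$ and $R\ge1$ there is a constant $L(q,R)$, independent of the network, with the following property. Let $y^1,\dots,y^q$ solve (3) on $[t_0,t]$ with a continuous input $y^0$. Suppose that $\|w\|\le R$, that $\|y^a(t_0)\|\le R$ for $a\le q$, and that $\|y^0\|\le R$ and $\|y^0-w\|\le\eta$ on $[t_0,t]$. Then
$$
\max_{0\le a\le q}\|y^a(t)-Y^a(t;C,w)\|\le L(q,R)\,\big(\eta+e^{-(t-t_0)/2}\big).
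$$

**Proof.** Since $\Psi_C$ is stochastic, variation of constants bounds $y^a$ and $Y^a$ in terms of $q$ and $R$. On the resulting bounded set, $P_1,\dots,P_q$ have a common Lipschitz constant $L_1$. The errors $E_a=\|y^a-Y^a\|$ satisfy $E_0\le\eta$ and
$$
E_a(t)\le e^{-(t-t_0)}E_a(t_0)+L_1\int_{t_0}^te^{-(t-s)}\max_{b<a}E_b(s)\,ds .
$$
Induction on $a$ gives the estimate. ∎

The next lemma is the main tool for time-varying networks. It shows that finitely many filters, read at any one node and at any one instant, tell two families apart.

**Lemma 3:** Let $\mathcal G$ and $\mathcal B$ be compact families such that no member of $\mathcal B$ is a quotient of a member of $\mathcal G$. Let $R,\sigma>0$. Then there exist $q$, $\rho>0$ and a smooth function $\chi:\mathbf R^{q+1}\to[0,1]$ such that, in the maximum norm:

(i) $\chi=0$ within distance $\rho$ of every point $Y_i^{[q]}(t;C,w)$ with $C\in\mathcal G$ and $\|w\|\le R$;

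(ii) $\chi=1$ within distance $\rho$ of every point $Y_k^{[q]}(t;D,w')$ with $D\in\mathcal B$, $\|w'\|\le R$ and $\min_{l\ne l'}|w'_l-w'_{l'}|\ge\sigma$.

**Proof.** By (5) and shift invariance we may take $t=0$. The two sets of points are then compact, so it suffices to show that they are disjoint for some $q$.

Suppose that they meet for every $q$. By compactness and continuity, there are $C\in\mathcal G$, $D\in\mathcal B$, nodes $i,k$, and labels $w,w'$, with the entries of $w'$ distinct, such that
$$
Y_i(0)=Y'_k(0). \tag{6}
$$
Here $Y(t)=Y(t;C,w)$ and $Y'(t)=Y(t;D,w')$, and (6) is an equality of infinite sequences. We take $T$ large enough for both families.

We claim that whenever $Y_i(t)=Y'_k(t)$ for some nodes $i,k$ and some time $t$,
$$
\sum_j\Psi_C(t,s)_{ij}\,[Y_j(s)]=\sum_l\Psi_D(t,s)_{kl}\,[Y'_l(s)]\qquad\text{for all } s\le t, \tag{7}
$$
where $[z]$ denotes the unit point mass at the sequence $z$.

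To prove the claim, let $P$ be a nonconstant monomial. Choose indices $a_0,a_1,\dots$ with $P_{a_0}=P$ and $P_{a_{r+1}}=y^{a_r}$. Iterating (4) gives
$$
Y^{a_r}(t)=\int_0^\infty\frac{\tau^r}{r!}\,e^{-\tau}\,\Psi_C(t,t-\tau)\,P(Y(t-\tau))\,d\tau,
$$
and likewise for $Y'$. Consider the bounded continuous function
$$
g(\tau)=\sum_j\Psi_C(t,t-\tau)_{ij}\,P(Y_j(t-\tau))-\sum_l\Psi_D(t,t-\tau)_{kl}\,P(Y'_l(t-\tau)).
$$
It satisfies $\int_0^\infty\tau^re^{-\tau}g(\tau)\,d\tau=0$ for all $r\ge0$. Its Laplace transform is analytic in the right half-plane and vanishes to infinite order at $1$, so $g\equiv0$.

Thus the two measures in (7) give the same integral to every nonconstant monomial, and both have total mass one. Polynomials can take arbitrary values on finitely many distinct sequences, so (7) follows.

Apply (7) to (6). For $s\le-T$ all weights in (7) are positive, so the sets $\{Y_j(s)\}_j$ and $\{Y'_l(s)\}_l$ coincide. The zeroth entries of these sequences are the labels. Hence $w_j=w'_{\pi(j)}$ defines a surjection $\pi$, independent of $s$, and
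$$
Y_j(s)=Y'_{\pi(j)}(s)\qquad\text{for all } j \text{ and all } s\le-T.
$$

We can now apply (7) to each pair $(j,\pi(j))$ at each time $t\le-T$. Comparing the masses of the sequences with zeroth entry $w'_l$ gives
$$
\Psi_C(t,s)\,\Pi=\Pi\,\Psi_D(t,s),\qquad s\le t\le-T. \tag{8}
$$

Along some sequence $r\to\infty$, the shifts $C(\cdot-r)$ and $D(\cdot-r)$ converge to $\tilde C\in\mathcal G$ and $\tilde D\in\mathcal B$. By Lemma 1(iii), these limits satisfy (8) for all $s\le t$. Differentiating in $t$ gives $(\tilde C(t)\Pi-\Pi\tilde D(t))\Psi_{\tilde D}(t,s)=0$ almost everywhere. So $\tilde D$ is a quotient of $\tilde C$, which is a contradiction. ∎

## III. SEVERAL NETWORK SEPARATION THEOREMS

We treat time-invariant networks first, then time-varying networks, and finally an example.

### A. Global Synchronization of Time-Invariant Networks

A class $\mathcal U$ of constant irreducible networks, each with at least two nodes, has *finite type* if there are a finite set $W\subset(0,\infty)$ and an integer $\Delta$ such that every row of every member has at most $\Delta$ nonzero off-diagonal entries, all in $W$. Every finite list of such networks has finite type. So does the class of all connected graphs with at least two nodes and degree at most $\Delta$, where $C$ is the negative Laplacian.

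**Theorem 1:** Fix $n\ge2$, a nonzero $A\in\mathbf R^{n\times n}$, a class $\mathcal U$ of finite type, and $\mathcal F\subseteq\mathcal U$. There is a smooth $f$ for which the globally synchronizing members of $\mathcal U$ are exactly those of $\mathcal F$ if and only if $\mathcal F$ contains every member of $\mathcal U$ that is a quotient of a member of $\mathcal F$.

In that case $f$ can be chosen with $f(0)=0$ so that:

(a) the zero solution is locally exponentially stable for the isolated node and for every member of $\mathcal U$;

(b) all solutions of the isolated node, and of every member of $\mathcal F$, tend to zero;

(c) every member of $\mathcal U\setminus\mathcal F$ has a locally exponentially stable equilibrium with pairwise distinct node states.

**Proof.** Necessity is Lemma 1(i). For sufficiency, we start with a field that contracts toward the origin. For each unwanted network $D$ we insert small traps, each of which can hold a node only if that node feels the same coupling force as a node of $D$.

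Put $\mu=2\Delta|A|\max W$. For all members of $\mathcal U$,
$$
\Big|\sum_jc_{ij}Az_j\Big|\le\mu\max_j|z_j|. \tag{9}
$$
If $A$ is not a multiple of $I$, let $B=I$. Otherwise let $B=I+J$, with $J$ skew-symmetric and $|J|=1$. In both cases $x^TBx=|x|^2$, $|B|\le2$, and $A$ is not a multiple of $B$.

*Step 1: Positions of the traps.* Fix $D\in\mathcal U\setminus\mathcal F$ with $m$ nodes. Let $E$ be the set of nonzero vectors $e\in\mathbf R^m$ of the form
$$
e_l=\sum_{j:\,\pi(j)=l}c_{ij}-d_{kl},\qquad l=1,\dots,m. \tag{10}
$$
Here $C$ is a member of $\mathcal U$ or the isolated node, $i$ and $k$ are nodes of $C$ and $D$, and $\pi$ is any map from the nodes of $C$ to $\{0,1,\dots,m\}$. Since $\mathcal U$ has finite type, $E$ is finite.

We choose distinct unit vectors $p_1,\dots,p_m$ such that
$$
A\sum_le_lp_l\notin\mathbf R\,Bp_k\qquad\text{for all } e\in E \text{ and all } k. \tag{11}
$$
For fixed $e$ and $k$, failure of (11) is the equation $(A\sum_le_lp_l)\wedge Bp_k=0$. This is an analytic equation on the connected manifold $(S^{n-1})^m$, and we check that it is not an identity.

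If $e_l\ne0$ for some $l\ne k$, replacing $p_l$ by $-p_l$ in such an identity would give $Ap_l\wedge Bp_k\equiv0$. This is impossible because $A\ne0$, $B$ is invertible and $n\ge2$. If only $e_k$ is nonzero, the identity would make every vector an eigenvector of $B^{-1}A$, so $A$ would be a multiple of $B$. Hence almost every choice of the $p_k$ satisfies (11).

*Step 2: The vector field of the traps.* Let $2\gamma>0$ be the least distance between a vector and the corresponding line in (11). Put $g_k=\sum_ld_{kl}Ap_l$. Choose the following constants in order.

1. Take $\varepsilon\in(0,\frac12]$ with $\mu\varepsilon\le\gamma/4$.
2. Take $\kappa\ge\max\{\mu+1,\,4\mu/\varepsilon\}$ so large that, with $b_k=\kappa Bp_k-g_k$, each vector $A\sum_le_lp_l$ with $e\in E$ is at distance at least $\gamma$ from each line $\mathbf Rb_k$.
3. Take $r>0$ with $11r\le\varepsilon$, $22\kappa r\le\gamma/4$, and $|p_k-p_l|>13r$ for $k\ne l$.

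The $k$th trap is the closed ball of radius $r$ about $p_k$. Let $\psi_k$ be a smooth function with values in $[0,1]$, supported in this trap and equal to $1$ near $p_k$. Define
$$
f_D(x)=-\Big(1-\sum_k\psi_k(x)\Big)\kappa Bx-\sum_k\psi_k(x)\big[g_k+(\mu+1)(x-p_k)\big]. \tag{12}
$$
Then $(p_1,\dots,p_m)$ is an equilibrium on $D$. Near it, the deviations obey $\dot\xi_k=-(\mu+1)\xi_k+\sum_ld_{kl}A\xi_l$. By (9), the equilibrium is exponentially stable.

*Step 3: Other networks escape the traps.* Let $C$ belong to $\mathcal F$ or be the isolated node, so that $D$ is not a quotient of $C$. Suppose that $f=f_D$ on $\varepsilon\le|x|\le3$, and that a solution on $C$ eventually satisfies $\max_i|x_i|\le2$. We show that it eventually satisfies $\max_i|x_i|\le\varepsilon$.

When $x_i$ is outside the traps and $|x_i|\ge\varepsilon$, its coupling term has norm at most $2\mu\le\kappa|x_i|/2$. Therefore
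$$
\frac{d}{dt}|x_i|\le-\frac\kappa2|x_i|,\qquad|\dot x_i|\le\frac{5\kappa}2|x_i|\le-5\,\frac d{dt}|x_i|. \tag{13}
$$
So every node enters the ball $|x|\le1+r$ and remains there. A node that then satisfies $|x_i|<1-r$ at some time enters the ball $|x|\le\varepsilon$ and remains there. For such a node put $\pi(i)=0$, and let $p_0=0$.

Every other node stays in the shell $1-r\le|x|\le1+r$, and by (13) it visits some trap $k$. An arc of its path that lies outside the traps loses at most $2r$ in radius, so it has length at most $10r$. The node therefore cannot reach another trap, and it stays within $11r$ of $p_k$. For such a node put $\pi(i)=k$. Eventually $|x_j-p_{\pi(j)}|\le\varepsilon$ for all $j$.

Consider a node with $\pi(i)=k\ge1$, and define $e$ by (10). From (9) and (12),
$$
\dot x_i=A\sum_le_lp_l-(1-\psi_k(x_i))\,b_k+\zeta(t),\qquad|\zeta(t)|\le\mu\varepsilon+22\kappa r\le\gamma/2 .
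$$
If $e\ne0$, the projection of $\dot x_i$ onto $b_k^\perp$ stays within $\gamma/2$ of a fixed vector of length at least $\gamma$. This contradicts the boundedness of $x_i$. Hence $e=0$.

Summing (10) over $l$ now gives $\sum_{j:\,\pi(j)=0}c_{ij}=0$, and all terms of this sum are nonnegative. Since $C$ is irreducible, either $\pi\equiv0$ or $\pi$ never takes the value $0$. In the second case (2) holds, and $\pi$ is onto because $D$ is irreducible. Then $D$ would be a quotient of $C$. Thus $\pi\equiv0$, as required.

*Step 4: Assembly.* List the finite or countable set $\mathcal U\setminus\mathcal F$ as $D_1,D_2,\dots$, with constants $\varepsilon_\nu,\kappa_\nu,r_\nu$. Put $R_0=1$ and $R_\nu=4R_{\nu-1}/\varepsilon_\nu$. The intervals $[\varepsilon_\nu R_\nu,3R_\nu]$ are disjoint and have no finite accumulation point.

Choose a smooth function $\kappa(s)\ge\mu+1$ that is constant near $0$ and equals $\kappa_\nu$ on the $\nu$th interval. Define
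$$
f(x)=\begin{cases}R_\nu\,f_{D_\nu}(x/R_\nu),&\varepsilon_\nu R_\nu\le|x|\le3R_\nu,\\[2pt]-\kappa(|x|)\,Bx,&\text{otherwise.}\end{cases}
$$
This field is smooth. The coupling is linear, so Steps 2 and 3 apply at each scale $R_\nu$. In particular, (c) holds.

Let $\varrho=\max_i|x_i|$. By (9), $\dot\varrho\le-\varrho$ almost everywhere while $\varrho$ lies outside the intervals $[(1-r_\nu)R_\nu,(1+r_\nu)R_\nu]$. This proves (a). It also shows that every solution eventually satisfies $\varrho\le2R_\nu$ for some $\nu$.

For the networks in (b), if $\nu\ge1$, Step 3 gives $\varrho\le\varepsilon_\nu R_\nu$ eventually, and $\varrho$ then falls below $2R_{\nu-1}$. After finitely many repetitions $\varrho\le2R_0$, and from then on it decays exponentially. This proves (b). ∎

**Corollary 1:** Let $Z\subseteq\{3,4,\dots\}$ and let $A$ be a nonzero $2\times2$ matrix. There is a smooth planar node whose undirected ring of $N\ge3$ nodes synchronizes globally exactly when $N\in Z$ if and only if $Z$ contains every divisor $m\ge3$ of each of its elements. For instance, $Z$ can be any set of odd primes.

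**Proof.** If $m$ divides $N$, reduction modulo $m$ is a quotient map between the rings. Conversely, counting the edges between adjacent fibers of a quotient map shows that all fibers have the same size, so $m$ divides $N$. Now apply Theorem 1. ∎

**Remarks:** The restrictions on dimension and degree are both needed for (b) and (c).

If $n=1$ and $A>0$, a node with a globally attracting origin satisfies $xf(x)<0$ for $x\ne0$. The maximum principle then forces every network to converge to zero.

For unbounded degrees, take $A=I$, and let $\mathcal F$ consist of the connected graphs that do not have the single edge as a quotient. This class is closed under quotients. For $s\ge3$, it contains the graph $G_s$ formed by joining two $s$-cliques with $s-1$ disjoint edges. Indeed, a quotient map onto the edge must be constant on each clique, and then (2) fails at an unmatched node.

Suppose that the two-node vector field $H$ has an exponentially stable asynchronous equilibrium $p$, so that $H$ is invertible near $p$. Split a state of $G_s$ into its clique means $\bar x$ and deviations $\xi$. The equilibrium equations take the form
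$$
H(\bar x)=Q_1(\bar x,\xi),\qquad \xi=Q_2(\bar x,\xi)/s,
$$
where $Q_1=O(\|\xi\|+1/s)$ and $Q_2=O(1)$ on bounded sets, uniformly in $s$. For small fixed $r$ and large $s$, the map $(H^{-1}\circ Q_1,\;Q_2/s)$ sends $\{|\bar x-p|\le r,\ \|\xi\|\le s^{-1/2}\}$ into itself. By Brouwer's theorem, $G_s$ has an asynchronous equilibrium. So (b) and (c) cannot both hold.

### B. Global and Local Synchronization of Time-Varying Networks

**Theorem 2:** For compact families $\mathcal G$ and $\mathcal B$, the following statements are equivalent.

(i) No member of $\mathcal B$ is a quotient of a member of $\mathcal G$.

(ii) For some $n$, $A$ and smooth $f$, every member of $\mathcal G$ synchronizes globally and no member of $\mathcal B$ does.

(iii) For every $\theta\in(0,1)$ there are $n$ and a smooth $f$ with $f(0)=0$ such that, for $A=I_n$:

- (a) the zero solution is locally exponentially stable on every admissible network;
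- (b) all solutions of the isolated node, and of every member of $\mathcal G$, tend to zero exponentially;
- (c) for each $D\in\mathcal B$ with $m$ nodes, there is an open set of initial states in $[0,1]^{nm}$, of volume at least $1-\theta$, whose solutions satisfy $\inf_{t\ge0}|x_k(t)-x_l(t)|>0$ for all $k\ne l$.

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 1(i).

Assume (i). The isolated node is a quotient of every network, so it is not in $\mathcal B$, and we may add it to $\mathcal G$. Let $M,T,\delta$ serve both families.

The node will have a timer $u$, a label $v=y^0$ and filters $y=(y^1,\dots,y^q)$. The label is held nearly fixed while the timer is charged. The timer is recharged only when the filters recognize $\mathcal B$.

*Step 1: The node.* Choose $\sigma\in(0,\frac14)$ so small that, for every size $m$ occurring in $\mathcal B$, the conditions
$$
u_k>4\sigma,\qquad|v_k-v_l|>\sigma\quad(k\ne l) \tag{14}
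$$
hold on a fraction at least $1-\theta$ of the cube $(u,v)\in(0,1)^{2m}$.

Apply Lemma 3 with this $\sigma$ and $R=2$ to obtain $q,\rho,\chi$. Put $R_*=1+\max_{a\le q}2^{\ell_a}$. Choose $\eta\in(0,\sigma/3)$ and $\tau>0$ with
$$L(q,R_*)\,(\eta+e^{-\tau/2})\le\rho.$$

Let $\Lambda=3+4M$. Choose $\omega$ so that $\sin2\omega=-1$ and $\sin\omega v$ has period at most $\eta$. Let $h$ be a smooth compactly supported function with
$$
h(v)=\Lambda\sin\omega v\quad(|v|\le2),\qquad v\,h(v)\le0\quad(|v|\ge2).
$$
Let $\alpha,\beta:\mathbf R\to[0,1]$ be smooth, with $\alpha=0$ on $(-\infty,\sigma/2]$, $\alpha=1$ on $[\sigma,\infty)$, $\beta=0$ on $(-\infty,2\sigma]$ and $\beta=1$ on $[3\sigma,\infty)$.

The node has dimension $n=q+2$ and is given by
$$
\begin{aligned}
\dot u&=\varepsilon\,[-u+\beta(u)\,\chi(v,y)],\\
\dot v&=-v+\alpha(u)\,h(v),\\
\dot y^a&=-y^a+P_a(v,y^1,\dots,y^{a-1}),\qquad a=1,\dots,q,
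\end{aligned} \tag{15}
$$
where $\varepsilon>0$ is chosen in Step 3.

The matrix $Df(0)$ is triangular with diagonal $(-\varepsilon,-1,\dots,-1)$. The linearized network has transition matrix $\Psi_C(t,s)\otimes e^{(t-s)Df(0)}$, which decays uniformly exponentially. This proves (a).

*Step 2: Holding the labels.* By the maximum principle, the set $\|v\|\le2$ is forward invariant, and every solution eventually satisfies $\|u\|\le2$ and $\|v\|\le2$. The cascade is triangular, so solutions exist for all later times. Induction gives $\limsup\|y^a\|\le2^{\ell_a}$, so eventually $\|y\|\le R_*$.

Suppose that $\|v(t_0)\|\le2$, that $\|y(t_0)\|\le R_*$, and that all $u_j\ge\sigma$ on $[t_0,t]$. For each $i$ there are points $v^-\le v_i(t_0)\le v^+$ in $[-2,2]$, within $\eta$ of $v_i(t_0)$, with $h(v^\pm)=\mp\Lambda$. Since
$$|-v_i+(Cv)_i|\le2+4M<\Lambda,$$
the label $v_i$ cannot leave $[v^-,v^+]$. Thus
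$$
\|v(s)-v(t_0)\|\le\eta\qquad(t_0\le s\le t). \tag{16}
$$
If also $t\ge t_0+\tau$, Lemma 2 gives
$$
\big\|(v_i(t),y_i(t))-Y_i^{[q]}(t;C,v(t_0))\big\|\le\rho\qquad\text{for all } i. \tag{17}
$$

*Step 3: Networks in $\mathcal G$.* Once $\|u\|\le2$, we have $\dot u=C(t)u+\zeta(t)$ with $\|\zeta\|\le3\varepsilon$. By Lemma 1(ii), eventually $\operatorname{osc}u\le7\varepsilon K_0/\gamma_0$. Also $|\dot u_i|\le3\varepsilon+M\operatorname{osc}u$. Hence, for all large $t$,
$$
|u_j(s)-u_i(t)|\le K_1\varepsilon\qquad\text{for all } i,j \text{ and } s\in[t-\tau,t],
$$
where $K_1$ depends only on $M,T,\delta,\tau$. We fix $\varepsilon$ so that $K_1\varepsilon\le\sigma$ and $e^{-\varepsilon\tau}\ge3/4$.

Let $C\in\mathcal G$ and let $t$ be large. If $\beta(u_i(t))\ne0$, then $u_i(t)>2\sigma$, so all $u_j\ge\sigma$ on $[t-\tau,t]$. By (17) and Lemma 3(i), $\chi(v_i(t),y_i(t))=0$.

The product $\beta\chi$ therefore vanishes at every node for all large $t$. From then on $\dot u=-\varepsilon u+Cu$, so $u\to0$ exponentially. Eventually $\alpha(u_i)=0$ for all $i$, and then $v,y^1,\dots,y^q$ tend to zero exponentially in turn. This proves (b).

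*Step 4: Networks in $\mathcal B$.* Let $D\in\mathcal B$, and start at $t=0$ from a point of the open unit cube satisfying (14). Since $\dot u\ge-\varepsilon u+Du$, we have $u_k>3\sigma$ on $[0,\tau]$ for all $k$.

Suppose that $\min_ku_k$ first equals $3\sigma$ at a time $t_1>\tau$. By (17) with $t_0=0$ and Lemma 3(ii), $\beta\chi=1$ at every node on $[\tau,t_1]$. Hence
$$
u(t_1)=e^{-\varepsilon(t_1-\tau)}\,\Psi_D(t_1,\tau)\,u(\tau)+\big(1-e^{-\varepsilon(t_1-\tau)}\big)(1,\dots,1)^T .
$$
Each entry is a convex combination of numbers larger than $3\sigma$, which is a contradiction.

So (16) holds for all time, and $|v_k(t)-v_l(t)|>\sigma-2\eta>\sigma/3$. This proves (c). ∎

The equilibrium in Theorem 2 is exponentially stable, and the networks are distinguished away from it. The next theorem shows that they can also be distinguished arbitrarily close to an equilibrium that is only asymptotically stable.

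**Theorem 3:** Let $\mathcal G$ and $\mathcal B$ be compact families such that no member of $\mathcal B$ is a quotient of a member of $\mathcal G$, and let $\theta\in(0,1)$. There are $n$, $r_0>0$ and a smooth $f$ with $f(0)=0$ such that, for $A=\operatorname{diag}\{0,1,\dots,1\}$:

(a) the zero solution is globally asymptotically stable for the isolated node and for every member of $\mathcal G$;

(b) for each $D\in\mathcal B$ with $m$ nodes and each $r\in(0,r_0]$, at most a fraction $\theta$ of the initial states in $[-r,r]^{nm}$ give synchronizing solutions.

**Proof.** Add the isolated node to $\mathcal G$ as before. Choose $\sigma\in(0,1)$ so that, for every size $m$ occurring in $\mathcal B$, the conditions $|v_k|>\sigma$ and $|v_k-v_l|>\sigma$ for $k\ne l$ hold on a fraction at least $1-\theta$ of $[-1,1]^m$.

Apply Lemma 3 with this $\sigma$ and $R=1/\sigma$. Define a node of dimension $q+1$ by
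$$
\begin{aligned}
\dot v&=-v\,e^{-1/v^2}\Big[1-\chi\Big(1,\frac{y^1}{v^{\ell_1}},\dots,\frac{y^q}{v^{\ell_q}}\Big)\Big],\\
\dot y^a&=-y^a+P_a(v,y^1,\dots,y^{a-1}),\qquad a=1,\dots,q,
\end{aligned} \tag{18}
$$
with $\dot v=0$ at $v=0$. On bounded sets, each derivative of the bracket grows at most like a power of $1/|v|$, so the field is smooth.

In the network, $v$ is uncoupled and $y$ obeys (3). Each $|v_i|$ is nonincreasing, and
$$\|y^a(t)\|\le\max\Big\{\|y^a(t_0)\|,\ \sup_{[t_0,t]}\|P_a\|\Big\}.$$
Hence all solutions are bounded, the zero solution is Lyapunov stable, and $v(t)$ has a limit.

Let $C\in\mathcal G$, and call this limit $w$. Lemma 2, applied from later and later initial times, gives $y^a(t)-Y^a(t;C,w)\to0$.

Suppose that $w\ne0$, and choose $i$ with $|w_i|=\|w\|$. By (5), the argument of $\chi$ at node $i$ differs by $o(1)$ from $Y_i^{[q]}(t;C,w/w_i)$. Lemma 3(i) shows that $\chi$ eventually vanishes there. Then $\dot v_i\to-w_ie^{-1/w_i^2}\ne0$, which contradicts the convergence of $v_i$. Thus $w=0$ and $y\to0$, proving (a).

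Now let $D\in\mathcal B$ and $r\le1$. Start in $[-r,r]^{nm}$ with labels $w=v(0)$ satisfying $|w_k|>\sigma r$ and $|w_k-w_l|>\sigma r$ for $k\ne l$. These states fill a fraction at least $1-\theta$ of the cube. For each $k$, the vector $w/w_k$ satisfies the conditions on $w'$ in Lemma 3(ii).

Put $\eta=2e^{-1/r^2}$. Since $|\dot v_k|\le re^{-1/r^2}$, we have $\|v-w\|\le\eta/2$ on $[0,1/r]$. If $t\ge1/r$ and $\|v-w\|\le\eta$ on $[0,t]$, Lemma 2 gives
$$
\|y^a(t)-Y^a(t;D,w)\|\le L(q,1)\,\big(\eta+e^{-1/(2r)}\big).
$$
This bound and $\eta$ tend to zero faster than every power of $r$, whereas $|w_k|>\sigma r$. So, for $r\le r_0$ with $r_0$ independent of $D$ and of the initial state, the argument of $\chi$ at node $k$ is within $\rho$ of $Y_k^{[q]}(t;D,w/w_k)$. By Lemma 3(ii), $\dot v(t)=0$.

It follows that $\|v-w\|$ never reaches $\eta$, and $v$ is constant for $t\ge1/r$. Its entries differ by more than $\sigma r-\eta$, which is positive for small $r_0$. This proves (b). ∎

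**Corollary 2:** For admissible periodic networks $C$ and $D$, the following statements are equivalent.

(i) With $A=I$, they synchronize globally for the same smooth $f$, in every dimension.

(ii) With $A=\operatorname{diag}\{0,1,\dots,1\}$, their zero solutions are locally asymptotically stable for the same smooth $f$ with $f(0)=0$, in every dimension.

(iii) There are a permutation matrix $\Pi$ and a number $\tau$ such that $D(t)=\Pi^TC(t+\tau)\,\Pi$ almost everywhere.

**Proof.** Both stability properties are invariant under relabeling and time shifts, so (iii) implies (i) and (ii).

Conversely, assume (i) or (ii). Apply Theorem 2 or Theorem 3, respectively, to the families of shifts of $C$ and $D$, in both orders. Each network must then be a quotient of a shift of the other. So they have the same number of nodes, and $\pi$ in (2) is a bijection. ∎

**Remarks:** Corollary 2 is a lower bound on every exact criterion. Suppose that some summary of a periodic network, together with $f$ and $A$, decides global synchronization, or decides local asymptotic stability, for all smooth nodes. Then that summary determines every link weight at almost every time, up to one relabeling and one time shift.

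For example, let $C_1,C_2$ come from connected, cospectral, nonisomorphic graphs, and let $c(t)>0$ be continuous and periodic. With constant eigenvector matrices, $c(t)C_1$ and $c(t)C_2$ have identical decoupled systems in Theorem 3 of [1]. Yet either one can be made to synchronize globally while the other does not.

The global separation also occurs for oscillators, which are the subject of Theorem 1 of [1]. Append to (15) the independent complex equation $\dot z=(\mathrm i+\lambda(1-|z|^2))z$ with $\lambda>0$. The enlarged node has a hyperbolic attracting cycle. In the rotating frame, eventually $|z_i|\le2$, and on this disc the nonlinear field has Lipschitz constant $11\lambda$. If $11\lambda K_0<\gamma_0$, Lemma 1(ii) and Gronwall's inequality give $\operatorname{osc}z\to0$. So $\mathcal G$ still synchronizes globally in the sense of Definition 2, and conclusion (c) of Theorem 2 is unchanged.

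### C. An Explicit Example

A polynomial node can already separate a classical pair of graphs. The $4\times4$ rook's graph and the Shrikhande graph [17] are both strongly regular with parameters $(16,6,2,2)$. Their Laplacians $\mathcal L$ have eigenvalues $0,4,8$ with multiplicities $1,6,9$. The rows of the rook's graph are $4$-cliques. The Shrikhande graph has no $4$-clique, since the neighbors of each node form a hexagon.

Take $C=-\mathcal L$, $A=I_2$ and the node
$$
\dot u=-u\,\big[(u-1)^2+(y-3)^2(y+1)^2\big],\qquad\dot y=-y-y^3+u\,(2y^2+8y). \tag{19}
$$
Its Jacobian at the origin is $\operatorname{diag}\{-10,-1\}$. The two linearized networks are therefore orthogonally equivalent and exponentially stable. When $u=1$ and $y\in\{3,-1\}$, the field (19) equals $(0,4y)$.

On the rook's graph, put $u_i=1$ everywhere, $y_i=3$ on one row and $y_i=-1$ elsewhere. Then $\mathcal Ly=4y$, so this is an asynchronous equilibrium.

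On the Shrikhande graph, all solutions are bounded by the maximum principle, and
$$
\frac12\frac d{dt}\sum_iu_i^2=-u^T\mathcal Lu-\sum_iu_i^2\big[(u_i-1)^2+(y_i-3)^2(y_i+1)^2\big].
$$
By LaSalle's principle, either $u\to0$ or the solution tends to an equilibrium with all $u_i=1$ and all $y_i\in\{3,-1\}$.

Such an equilibrium satisfies $\mathcal Ly=4y$. Then $\sum_iy_i=0$, so exactly four nodes have $y_i=3$. Each of them has exactly three neighbors with $y_j=-1$, and is therefore adjacent to the other three. This would be a $4$-clique.

Hence $u\to0$. For small $|u|$ the second component of (19) satisfies $y\,f_2(u,y)\le-y^2/2$, so $y\to0$ as well. Thus the Shrikhande graph synchronizes globally and the rook's graph does not.

The asynchronous equilibrium in this example is nonhyperbolic. Theorem 1 supplies smooth planar nodes for which it is exponentially stable, with the two graphs in either role.

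## IV. CONCLUSIONS

We have determined how far exact criteria of the kind given in [1] can be extended for general smooth nodes on admissible networks. For global synchronization, and for local asymptotic stability, the quotient relation is the only obstruction to separating two compact families. In particular, either property determines a periodic network up to relabeling and time shift. For graphs of bounded degree, planar nodes already realize every globally synchronizing class that this obstruction permits.

Our nodes are designed for the networks that they separate, so the results leave room for sufficient spectral conditions and for exact criteria within special classes of nodes. The dimension in Theorems 2 and 3 comes from a compactness argument, and we have no bound on it. Whether a fixed dimension suffices for time-varying networks remains open.
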